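# Worst-case exchange counts for explicit exchange methods in semi-infinite second-order cone programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The explicit exchange method for a semi-infinite program with second-order cone constraints adds any one constraint that is violated by more than a tolerance $\gamma$, and deletes the constraints whose multipliers vanish. For a strongly convex objective function, the usual termination argument allows $O(\gamma^{-2})$ exchanges. We study how far this bound can be improved for a fixed number $n\ge2$ of variables. Slater's condition is assumed, and the worst case is taken over problems and over the admissible choices of violated constraints.

Suppose that the objective function is strongly convex with Lipschitz gradient, and that the constraint values avoid the nonsmooth boundary points of the cone on the optimal sublevel set. Then the worst-case number of exchanges from a cold start is $\Theta(\gamma^{-(2-2^{1-n})})$. For the regularized method of Okuno, Hayashi and Fukushima, with a nonzero linear objective function and both parameters equal to $2^{-k}$, the worst-case number of exchanges up to tolerance $\gamma$ is $\Theta(\gamma^{-(2-2^{2-n})})$ for scalar constraints. It is $\Theta(\gamma^{-2})$ for a second-order cone of dimension at least three when $n\ge4$, even if the apex is never approached.

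## 1 Introduction

We consider the semi-infinite program with second-order cone constraints (SISOCP)

$$\text{Minimize } f(x)\quad\text{subject to}\quad A(t)^\top x-b(t)\in\mathcal K\quad(\forall t\in T). \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $T$ is compact, and $A$ and $b$ are continuous. The cone $\mathcal K$ is a product of second-order cones $\mathcal K^m=\{(z_1,\tilde z)\in\mathbb R\times\mathbb R^{m-1}\mid z_1\ge\|\tilde z\|\}$, with $\mathcal K^1=\mathbb R_+$.

Okuno, Hayashi and Fukushima [4, 5] proposed two methods for (1.1). Their Algorithm 1 is an explicit exchange method with tolerances $\gamma_k\to0$. Their Algorithm 2 also adds $\frac12\varepsilon_k\|x\|^2$ to the objective function, and their experiments use a linear $f$ with $\varepsilon_k=\gamma_k=2^{-k}$. As in the related methods of [1, 3, 11], any constraint violated by more than the tolerance may be added. They proved that the inner loops terminate, but did not estimate their length.

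Deletion of inactive cuts goes back at least to Topkis [9]. For strongly convex objective functions, Oustry and Cerulli [6] obtained an $O(1/\gamma)$ bound that permits deletion. It requires each new constraint to attain a fixed fraction of the largest violation. Lower bounds for related methods were given by Pang [7] and by Turan, Jäschke and Kannan [10]. We know of no earlier determination of the exponent of $1/\gamma$ for the methods of [4, 5] in fixed dimension.

We prove three results under Slater's condition.

1. Let $f$ be strongly convex with Lipschitz gradient, and let the constraint values avoid the corners of $\mathcal K$ (Assumption B). For decreasing tolerances, outer iteration $k$ of Algorithm 1 makes $O(\gamma_{k-1}\gamma_k^{-(2-2^{1-n})})$ exchanges. This is sharp when $\gamma_k\le\gamma_{k-1}/4$. In particular, geometric tolerances give a total of $O(\gamma^{-(1-2^{1-n})})$ for $n\ge2$, an exponent smaller than that of [6].
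2. Let $f$ be linear and nonzero, $\varepsilon_k=\gamma_k=2^{-k}$ and $\mathcal K=\mathbb R_+$. Then outer iteration $k$ of Algorithm 2 makes $O(\gamma_k^{-(2-2^{2-n})})$ exchanges, and this is sharp.
3. The exponent 2 returns for a cold start of Algorithm 1 if corners are allowed, already for $n=3$. It returns for Algorithm 2 if $\mathbb R_+$ is replaced by $\mathcal K^m$ with $m\ge3$ and $n\ge4$, even without corners.

Each lower bound is attained on one fixed problem whose data are affine in $t$, by an unfavorable but admissible choice of violated constraints.

Section 2 recalls the algorithms. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 gives the two examples with exponent 2, and Section 6 contains some remarks.

We use the following notation. The spectral values of a block $(z_1,\tilde z)$ are $z_1\pm\|\tilde z\|$, and a block of dimension one has the single spectral value $z_1$. Let $\lambda_{\min}(z)$ be the least spectral value over all blocks, and put
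$$g_t(x):=\lambda_{\min}(A(t)^\top x-b(t)).$$
The constraint with index $t$ is $g_t(x)\ge0$. The functions $g_t$ are concave and have a common Lipschitz constant $M>0$. A *corner* is a point of $\mathcal K$ at which at least two spectral values vanish. Thus $\mathbb R_+$ has no corner, and the only corner of $\mathcal K^m$, $m\ge2$, is its apex. The coordinate unit vectors are $e_1,e_2,\dots$.

## 2 Explicit exchange methods

The following assumption is in force throughout.

**Assumption A.** Problem (1.1) has a solution $x^*$, with value $f^*$. There are $\hat x$ and $\eta>0$ such that $g_t(\hat x)\ge\eta$ for all $t\in T$.

Since $T$ is compact, the second part is the generalized Slater constraint qualification of [4].

### 2.1 Algorithms

Let $F$ be differentiable and strongly convex with modulus $\mu>0$. For $J\subseteq T$, let $P(J)$ be the problem of minimizing $F$ subject to the constraints indexed by $J$, and let $V(J)$ be its value.

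**Inner loop with tolerance $\gamma$.** Given a finite set $T_0\subseteq T$, let $v^0$ solve $P(T_0)$. For $r=0,1,\dots$, do the following.

- **(a)** Choose any $t_r\in T$ with $g_{t_r}(v^r)<-\gamma$. If there is none, return $(v^r,T_r)$.
- **(b)** Compute the solution $v^{r+1}$ of $P(T_r\cup\{t_r\})$ and Lagrange multiplier vectors for it.
- **(c)** Let $T_{r+1}$ consist of the indices with nonzero multiplier vectors.

One pass through (a)–(c) is an *exchange*.

Both algorithms start from a finite set $E^0$. Outer iteration $k=0,1,\dots$ runs the inner loop with $T_0=E^k$ and $\gamma=\gamma_k$, and its output is $(x^{k+1},E^{k+1})$. **Algorithm 1** uses $F=f$. **Algorithm 2** uses $F=f+\frac12\varepsilon_k\|\cdot\|^2$. We write $N_k$ for the number of exchanges in outer iteration $k$.

### 2.2 Basic estimates

The KKT conditions give three properties for $r\ge1$.

- **(E1)** The point $v^r$ solves $P(T_r)$.
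- **(E2)** We have $g_t(v^r)=0$ for all $t\in T_r$.
- **(E3)** Some $J\subseteq T_r$ with $|J|\le n$ satisfies $V(J)=F(v^r)$.

For (E3), write $\nabla F(v^r)=\sum_tA(t)y_t$ with the multiplier vectors $y_t$. By Carathéodory's theorem, $\nabla F(v^r)$ is a nonnegative combination of at most $n$ of the summands. The correspondingly rescaled multipliers satisfy the KKT conditions of the smaller problem.

If $w$ solves $P(J)$ and $x$ is feasible for $P(J)$, strong convexity gives
$$F(x)-V(J)\ge\tfrac\mu2\|x-w\|^2. \tag{2.1}$$
Each exchange moves the iterate by at least $\gamma/M$. Hence
$$F(v^{r+1})-F(v^r)\ge h:=\frac{\mu\gamma^2}{2M^2}. \tag{2.2}$$
The number $N$ of exchanges therefore satisfies
$$N\le\delta/h,\qquad\text{where }\delta:=V(T)-F(v^0). \tag{2.3}$$
This is the termination argument of [4] in quantitative form.

Finally, suppose that $g_t(x)\ge-\gamma$ for all $t$. Then $(\eta x+\gamma\hat x)/(\eta+\gamma)$ is feasible, and convexity of $f$ yields
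$$f(x)\ge f^*-B\gamma,\qquad B:=(f(\hat x)-f^*)/\eta. \tag{2.4}$$

## 3 Upper bounds

In this section we show that (2.2) cannot be nearly tight in most exchanges. We follow the best values attained by subsets of $0,1,\dots,n$ working constraints. A small exchange can produce a good subset of size $j$ only if a fairly good subset of size $j-1$ was already present.

### 3.1 Removing the newest constraint

Let $J\subseteq T$ be finite and let $w$ solve $P(J)$. By Slater's condition [8, Theorem 28.2], there are scalars $y_t\ge0$ with $y_tg_t(w)=0$ such that $w$ minimizes
$$L_J:=F-\sum_{t\in J}y_tg_t.$$
In this subsection and the next, we suppose that for some $\kappa\ge1$ and all finite $J$,
$$\tfrac\mu2\|x-w\|^2\le L_J(x)-V(J)\le\tfrac{\kappa\mu}2\|x-w\|^2\qquad(\forall x\in\mathbb R^n). \tag{3.1}$$
The left inequality always holds. We verify the right one in Subsection 3.3.

**Lemma 3.1.** *Let $r\ge1$ and $t_r\in J\subseteq T_r\cup\{t_r\}$. Define $D\ge0$ and $G\ge1$ by*
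$$Dh=F(v^{r+1})-V(J),\qquad Gh=F(v^{r+1})-F(v^r).$$
*Then $V(J)-V(J\setminus\{t_r\})\le\frac94\kappa^2(D+G)^2h$.*

*Proof.* Let $w$ solve $P(J)$, and let $y$ be the multiplier of $t_r$ in $L_J$. The point $v^{r+1}$ is feasible for both $P(J)$ and $P(T_r)$. By (2.1),
$$\|v^r-w\|^2\le2\|v^r-v^{r+1}\|^2+2\|v^{r+1}-w\|^2\le4(D+G)h/\mu.$$
By (E2), all constraints of $J$ other than $t_r$ vanish at $v^r$. Thus (3.1) gives
$$y\gamma\le-yg_{t_r}(v^r)=L_J(v^r)-F(v^r)\le(G-D)h+2\kappa(D+G)h\le3\kappa(D+G)h.$$

Now let $x$ be feasible for $P(J\setminus\{t_r\})$. Since $yg_{t_r}(w)=0$,
$$F(x)\ge L_J(x)+yg_{t_r}(x)\ge V(J)+\tfrac\mu2\|x-w\|^2-yM\|x-w\|\ge V(J)-\frac{y^2M^2}{2\mu}.$$
The subtracted term equals $(y\gamma)^2/(4h)$, and the claim follows. □

### 3.2 Counting the exchanges

**Theorem 3.2.** *Suppose that (3.1) holds and that $\Delta:=V(T)-\min_{\mathbb R^n}F>0$. Then every execution of the inner loop satisfies*
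$$N\le1+32\cdot3^{n-1}\kappa^2\left\{\frac\delta h\Big(\frac h\Delta\Big)^{2^{-n}}+\Big(\frac\delta h\Big)^{1-2^{1-n}}\right\}.$$

*Proof.* We may assume $N\ge2$. Put $L:=\delta/h\ge1$, $s_r:=F(v^r)/h$ and $G_r:=s_{r+1}-s_r\ge1$. For $0\le j\le n$ and $1\le r\le N$, define
$$W_j(r):=\max\{V(J)/h \;:\; |J|\le j,\ J\subseteq T_q\text{ for some }1\le q\le r\}.$$
These numbers are nondecreasing in $r$ and are at most $s_r$. Moreover $W_0=\min F/h$, and $W_n(r)=s_r$ by (E3).

For $0\le j\le n-1$, put $\theta_j:=2^{j-n}$ and
$$u_j(s):=s-W_j(r)\quad(s_r<s\le s_{r+1}),\qquad I_j:=\int_{s_1}^{s_N}u_j(s)^{-\theta_j}\,ds.$$

For $j\ge1$, call $r\in\{1,\dots,N-1\}$ a *$j$-record* if $W_j(r+1)>W_j(r)$. A set $J$ attaining $W_j(r+1)$ then lies in $T_{r+1}$ and contains $t_r$. Hence $V(J\setminus\{t_r\})/h\le W_{j-1}(r)$. Let $s\ge s_{r+1}$ and $u:=s-W_j(r+1)$. Lemma 3.1, in which $D\le u$, gives
$$s-W_{j-1}(r)\le u+\tfrac94\kappa^2(u+G_r)^2\le16\kappa^2\max(u,G_r)^2. \tag{3.2}$$

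Every $r$ is an $n$-record. Taking $s=s_{r+1}$ in (3.2), we find $u_{n-1}\le16\kappa^2G_r^2$ on $(s_r,s_{r+1}]$. This interval contributes at least $1/(4\kappa)$ to $I_{n-1}$, so
$$N-1\le4\kappa I_{n-1}. \tag{3.3}$$

We next show that
$$I_j\le2L^{1-\theta_j}+3(4\kappa)^{\theta_j}I_{j-1}\qquad(1\le j\le n-1). \tag{3.4}$$
Cut $(s_1,s_N]$ at the points $s_{r+1}$ for which $r$ is a $j$-record. On each piece, $u_j$ is positive and affine with slope one. Since $\theta_j\le\frac12$, the first piece contributes at most $2L^{1-\theta_j}$ to $I_j$.

Consider the piece that follows a record $r$. On it, $u_j(s)=s-W_j(r+1)$ and $u_{j-1}(s)\le s-W_{j-1}(r)$. We split it into two parts.

- Where $u_j\ge G_r$, (3.2) gives $u_j^{-\theta_j}\le(4\kappa)^{\theta_j}u_{j-1}^{-\theta_{j-1}}$. All such parts together contribute at most $(4\kappa)^{\theta_j}I_{j-1}$.
- The part where $u_j<G_r$ contributes at most $2G_r^{1-\theta_j}$. If it is nonempty, then $s_{r+1}-W_j(r+1)<G_r$. So (3.2) gives $u_{j-1}\le16\kappa^2G_r^2$ on the preceding interval $(s_r,s_{r+1}]$, and
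$$2G_r^{1-\theta_j}\le2(4\kappa)^{\theta_j}\int_{s_r}^{s_{r+1}}u_{j-1}^{-\theta_{j-1}}\,ds.$$
These intervals are disjoint for distinct records.

Summing the contributions proves (3.4). Since $\theta_1+\dots+\theta_{n-1}\le1$, iteration yields
$$I_{n-1}\le4\kappa\,3^{n-1}\big(I_0+L^{1-2^{1-n}}\big).$$

Finally, $(s_1,s_N]\subseteq[s_0,s_0+L]$, and $s_0+\lambda L-W_0\ge\lambda\Delta/h$ for $0\le\lambda\le1$. Hence $I_0\le2L(h/\Delta)^{2^{-n}}$. Together with (3.3), this proves the theorem. □

### 3.3 Bounds for the two algorithms

**Assumption B.** i) The function $f$ is strongly convex and $\nabla f$ is Lipschitz continuous. ii) If $t\in T$ and $f(x)\le f^*$, then $A(t)^\top x-b(t)$ is not a corner of $\mathcal K$.

For Algorithm 1 we put $\gamma_{-1}:=1/4$, so that the case $k=0$ describes a cold start.

**Theorem 3.3.** *Let Assumptions A and B hold. There is a constant $C$, depending only on the problem, such that Algorithm 1 with $\gamma_{-1}\ge\gamma_0\ge\gamma_1\ge\cdots$ satisfies*
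$$N_k\le C\,\gamma_{k-1}\,\gamma_k^{-(2-2^{1-n})}\qquad(k\ge0).$$

*Proof.* We first verify (3.1). The set
$$Z:=\{A(t)^\top x-b(t)\mid t\in T,\ f(x)\le f^*\}\cap\operatorname{bd}\mathcal K$$
is compact and contains no corner, so $\lambda_{\min}$ is $C^2$ near $Z$. Hence there is $C_1$ such that
$$\lambda_{\min}(z+d)\ge\nabla\lambda_{\min}(z)^\top d-C_1\|d\|^2\qquad(z\in Z,\ d\text{ arbitrary}).$$
For small $d$ this is Taylor's theorem. For the remaining $d$ it follows from Lipschitz continuity.

The solution $w$ of $P(J)$ satisfies $f(w)\le f^*$. So $A(t)^\top w-b(t)\in Z$ whenever $y_t>0$, and $L_J$ is differentiable at $w$ with zero gradient. Also, $L_J(\hat x)\ge V(J)$ gives $\eta\sum_ty_t\le f(\hat x)-\min f$. These facts and the Lipschitz continuity of $\nabla f$ give (3.1), with $\kappa$ independent of $J$.

The number $\Delta=f^*-\min f$ is constant. If it is zero, (2.3) gives $N_k=0$. Otherwise, $\delta\le\Delta$ for $k=0$, and $\delta\le B\gamma_{k-1}$ for $k\ge1$ by (2.4). With $\theta=2^{1-n}$, Theorem 3.2 bounds $N_k$ by a constant multiple of
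$$1+\Big\{\frac{\gamma_{k-1}}{\gamma_k}+\Big(\frac{\gamma_{k-1}}{\gamma_k}\Big)^{1-\theta}\Big\}\gamma_k^{-(1-\theta)}.$$
Since $\gamma_{k-1}/\gamma_k\ge1$, the claim follows. □

**Theorem 3.4.** *Let Assumption A hold, let $f(x)=c^\top x$ with $c\ne0$, and let $\varepsilon_k=\gamma_k=2^{-k}$. Then Algorithm 2 satisfies $N_k=O(\gamma_k^{-2})$. If $\mathcal K=\mathbb R_+$, it satisfies*
$$N_k=O\big(\gamma_k^{-(2-2^{2-n})}\big).$$

*Proof.* Let $k\ge1$ and $\gamma=\gamma_k$. The point $x^k$ minimizes $c^\top x+\gamma\|x\|^2$ under the constraints in $E^k$. So every $x$ satisfying these constraints has $(c+2\gamma x^k)^\top(x-x^k)\ge0$. With (2.4), this gives
$$F(x)=c^\top x+\tfrac\gamma2\|x\|^2\ge c^\top x^k+\tfrac\gamma2\|x-2x^k\|^2\ge f^*-2B\gamma.$$
As $V(T)\le f^*+\frac\gamma2\|x^*\|^2$, we obtain $\delta=O(\gamma)$. Since $h=\gamma^3/(2M^2)$, we have $\delta/h=O(\gamma^{-2})$, and (2.3) gives the first claim.

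If $\mathcal K=\mathbb R_+$, each $g_t$ is affine and (3.1) holds with $\kappa=1$. Moreover $\Delta\ge f^*+\|c\|^2/(2\gamma)$, so $h/\Delta=O(\gamma^4)$ for large $k$. Theorem 3.2 gives the second claim. □

**Remark 3.5.** The second bound is available for every $\mathcal K$ if one exchanges supporting half-spaces. Let $\Omega$ consist of the vectors with a single nonzero block, equal to $(1,\tilde\omega)$ with $\|\tilde\omega\|=1$, or to $1$ for a block of dimension one. Then $\lambda_{\min}(z)=\min_{\omega\in\Omega}\omega^\top z$. Thus (1.1) is a problem with scalar constraints indexed by the compact set $T\times\Omega$. Assumption A and the stopping test in (a) are unchanged, and a minimizing $\omega$ is explicit once $t_r$ has been found.

## 4 Lower bounds

We use a single linear inequality whose coefficients range over a box:
$$x_n+t_1x_1+\dots+t_{n-1}x_{n-1}+t_n\ge0\qquad\big(\forall t\in T=[-1,1]^{n-1}\times[0,3n]\big). \tag{4.1}$$
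The point $\hat x=e_n$ satisfies Slater's condition. Our construction repeats a lower-dimensional execution on successive hyperplanes, in the spirit of Klee and Minty [2].

### 4.1 A recursive construction

Let $\mathcal U_d$ be the set of functions $g(x)=a^\top x+\beta$ on $\mathbb R^d$ with $a_d=1$, $|a_i|\le1$ and $\beta\ge0$. Fix $R,\gamma>0$, and consider the objective function $\frac12\|x+Re_d\|^2$.

A *state* is a pair $(v,J)$, with $J\subseteq\mathcal U_d$, such that

- the functions in $J$ vanish at $v$ and have linearly independent gradients;
- $v+Re_d$ is a combination of these gradients with positive coefficients.

Then $v$ minimizes the objective function under the constraints $g\ge0$, $g\in J$. The origin satisfies these constraints, so $\|v+Re_d\|\le R$. The coefficients sum to $v_d+R\le R$.

An *$(R,\gamma)$-run* is a sequence of states in which any two consecutive states $(v,J)$ and $(v',J')$ satisfy:

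- $J'\setminus J$ consists of one function $g$, and $g(v)<-\gamma$;
- every function in $J\setminus J'$ is positive at $v'$.

Each step of a run is a valid exchange, and its multipliers are unique. For $0\le\zeta<R$, we write $S(\zeta)$ for the state $(-\zeta e_d,\{x_d+\zeta\})$.

**Lemma 4.1.** *For every $d\ge1$ there is $c_d>0$ with the following property. If $2\gamma\le\zeta\le R/8$, there is an $(R,\gamma)$-run in $\mathbb R^d$ from $S(\zeta)$ to $S(\gamma/2)$ with at least*
$$c_d\,\frac\zeta\gamma\Big(\frac R\gamma\Big)^{1-2^{1-d}}$$
*exchanges, all of whose points have norm at most $\zeta+2\sqrt{R\gamma}$.*

*Proof.* For $d=1$, pass from $S(\zeta)$ to $S(\gamma/2)$ in $\lfloor\zeta/(2\gamma)\rfloor$ equal steps. Each has length at least $3\gamma/2$, so we can take $c_1=1/4$.

Let $d\ge2$. Put $e:=e_d$ and $\sigma:=\sqrt{R\gamma}\le R/4$, and let $e'$ be the last unit vector of $\mathbb R^{d-1}$.

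*Step 1: the inner run.* Put $R':=\sigma/8$ and $\gamma':=2\gamma$. We form an $(R',\gamma')$-run in $\mathbb R^{d-1}$ that starts at $(-R'e',\emptyset)$. If $R'\ge16\gamma'$, it moves to $S(R'/8)$ and then follows the run given by induction. Otherwise it makes no exchange. Since $R'/\gamma'=\sqrt{R/\gamma}/16$, in both cases its number $N'$ of exchanges satisfies
$$N'+1\ge c\,(R/\gamma)^{1-2^{1-d}}, \tag{4.2}$$
where $c>0$ depends only on $d$.

*Step 2: the hyperplanes.* Let $P$ be the largest integer with $2\gamma+3\gamma(P-1)\le\zeta$. Then $P\ge\zeta/(5\gamma)$. For $1\le i\le P$, define
$$\zeta_i:=\tfrac74\gamma+3\gamma(P-i),\qquad p_i:=(-1)^i\sigma e_{d-1}-\zeta_ie,$$
$$R_i:=R-\zeta_i,\qquad \rho_i:=\sqrt{R_i^2+\sigma^2}.$$
We have $\zeta_i<\zeta$, $\frac78R\le R_i\le\rho_i\le R$ and $\gamma<\sigma^2/R_i\le\frac87\gamma$. The vectors
$$q_i:=\frac{p_i+Re}{\rho_i},\qquad u_i:=\frac{-(-1)^iR_ie_{d-1}+\sigma e}{\rho_i}$$
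are orthonormal. The function
$$H_i(x):=\frac{\rho_i}{R_i}q_i^\top(x-p_i)=x_d+\zeta_i+\frac{(-1)^i\sigma x_{d-1}-\sigma^2}{R_i}$$
belongs to $\mathcal U_d$, and $(p_i,\{H_i\})$ is a state.

*Step 3: lifting the inner run.* Let $Q_i$ be the matrix with columns $e_1,\dots,e_{d-2},u_i$. For $g\in\mathcal U_{d-1}$, put
$$\hat g(x):=\omega_i\Big[q_i^\top(x-p_i)+g\big(Q_i^\top(x-p_i)-R'e'\big)\Big],\qquad\omega_i:=\frac{\rho_i}{R_i+\sigma}\in[\tfrac12,1].$$
The last component of $\nabla\hat g$ is $1$, and component $d-1$ is $\pm(R_i-\sigma)/(R_i+\sigma)$. The other components are those of $\omega_i\nabla g$.

We claim that
$$\hat g(x)>0\ \text{ if }\ x=\xi e_{d-1}-\zeta'e,\ \ (-1)^i\xi\le0,\ \ 0\le\zeta'\le R/8,\ \ H_i(x)>0. \tag{4.3}$$
Indeed, $u_i^\top(x-p_i)=u_i^\top(x+Re)\ge\frac78\sigma\ge R'$. So the argument of $g$ is a nonnegative multiple of $e'$, where $g\ge0$. This proves (4.3). Taking $x=0$ shows that $\hat g\in\mathcal U_d$.

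Replace each state $(w,J)$ of the inner run by
$$\big(v,\{H_i\}\cup\{\hat g\mid g\in J\}\big),\qquad v:=p_i+Q_i(w+R'e').$$
If $w+R'e'=\sum_gy_g\nabla g$, then
$$v+Re=\Big(\rho_i-\sum_gy_g\Big)q_i+\sum_gy_g(q_i+Q_i\nabla g).$$
The vectors on the right are linearly independent, and their coefficients are positive because $\sum_gy_g\le R'<\rho_i$. Also $H_i(v)=0$, and $\hat g(v)=\omega_ig(w)$ for every $g\in\mathcal U_{d-1}$. As $\omega_i\gamma'\ge\gamma$, we obtain an $(R,\gamma)$-run starting at $(p_i,\{H_i\})$. We call it phase $i$.

Every point $v$ of phase $i$ has $\|v-p_i\|\le\sigma/8$, which gives the required norm bound. Since $v-p_i$ lies in the range of $Q_i$, we also have
$$(-1)^iv_{d-1}\ge0,\qquad v_d\le-\zeta_i+\frac{\sigma^2}{8\rho_i}\le-\zeta_i+\frac\gamma7. \tag{4.4}$$

*Step 4: joining the phases.* We can pass from $S(\zeta)$ to $(p_1,\{H_1\})$, because $H_1(-\zeta e)=\zeta_1-\zeta-\sigma^2/R_1<-\gamma$ and $x_d+\zeta$ is positive at $p_1$.

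Let $v$ be the last point of phase $i<P$. By (4.4),
$$H_{i+1}(v)\le v_d+\zeta_{i+1}<-\gamma,\qquad\text{while}\quad H_i(p_{i+1})=3\gamma-2\sigma^2/R_i>0.$$
By (4.3), all functions of phase $i$ are positive at $p_{i+1}$. So we can pass to $(p_{i+1},\{H_{i+1}\})$.

For the last point $v$ of phase $P$,
$$v_d+\tfrac\gamma2\le-\big(\tfrac54-\tfrac17\big)\gamma<-\gamma,\qquad\text{while}\quad H_P(-\tfrac\gamma2e)\ge\big(\tfrac54-\tfrac87\big)\gamma>0.$$
By (4.3) again, we can pass to $S(\gamma/2)$. The whole run has more than $P(N'+1)$ exchanges, and (4.2) completes the induction. □

### 4.2 Sharpness of the upper bounds

**Theorem 4.2.** *Consider the constraints (4.1).*

*(i) Let $f(x)=\frac12\|x+e_n\|^2$, and let $\gamma_k\le\gamma_{k-1}/4$ for all $k\ge0$. Algorithm 1, started from the constraint $x_n+\frac18\ge0$, has an execution with*
$$N_k\ge\tfrac12c_n\,\gamma_{k-1}\,\gamma_k^{-(2-2^{1-n})}\qquad\text{for all }k\ge0.$$

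*(ii) Let $f(x)=x_n$ and $\varepsilon_k=\gamma_k=2^{-k}$. Algorithm 2, started from the constraint $x_n+\frac12\ge0$, has an execution with*
$$N_k\ge2c_n\,\gamma_k^{-(2-2^{2-n})}\qquad\text{for all even }k\ge2.$$

*Proof.* The origin solves both problems. We have $\min_tg_t(-\zeta e_n)=-\zeta$, so the inner loop stops at $S(\zeta)$ exactly when $\zeta\le\gamma$.

For (i), apply Lemma 4.1 in outer iteration $k$ with $R=1$ and $\zeta=\gamma_{k-1}/2$. It leads to $S(\gamma_k/2)$, which is the starting state required for the next iteration.

For (ii), $F$ equals $\frac12\varepsilon_k\|x+2^ke_n\|^2$ up to a constant. Changing $\varepsilon_k$ does not move the point of $S(\zeta)$ for $\zeta\le\frac12$. There is no exchange for $k=0,1$. For even $k\ge2$, apply Lemma 4.1 with $R=2^k$ and $\zeta=2\gamma_k$. It leads to $S(\gamma_{k+1})$. Iteration $k+1$ makes no exchange, and iteration $k+2$ starts at $S(2\gamma_{k+2})$.

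In both cases every function used vanishes at a point of norm at most $3$. Its constant term is therefore at most $3n$, so it occurs in (4.1). □

The same examples exist for every $\mathcal K$. If the first block has dimension at least two, write $g\ge0$ as $(1+g,1,0,\dots,0)\in\mathcal K^m$. Fill all other blocks with $(1,0,\dots,0)$. No corner is attained, and the exchanges are unchanged.

## 5 Two examples with second-order cones

We now show that the restrictions on the cone in Theorems 3.3 and 3.4 are needed.

### 5.1 Corners

**Proposition 5.1.** *There is a problem with $n=3$ and $\mathcal K=\mathcal K^2$, satisfying Assumptions A and B i), on which Algorithm 1 can have $N_0\ge\gamma_0^{-2}/64$ for every $\gamma_0<1/16$.*

*Proof.* Take $f$ and the initial constraint from Theorem 4.2 (i). For each pair $g,g'$ of functions in (4.1), impose $\frac12(g+g',g-g')\in\mathcal K^2$. The least spectral value is $\min(g,g')$.

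Write $\gamma=\gamma_0$, and let $u_r$ run cyclically through $e_1,e_2,-e_1,-e_2$. For $0\le r\le\gamma^{-2}/64$, put $z_r:=-\frac1{16}+2r\gamma^2$, $p_r:=\gamma u_r+z_re_3$, and
$$H_r(x):=\frac{(p_r+e_3)^\top(x-p_r)}{1+z_r},\qquad\ell_r(x):=(u_r+u_{r+1})^\top x+x_3-z_r.$$
Both functions occur in (4.1). The point $p_r$ minimizes $f$ subject to $H_r\ge0$, and $\ell_r(p_r)>0$.

We have $\ell_0(-e_3/8)<-\gamma$, and the initial constraint holds strictly at $p_0$. Moreover,
$$\ell_{r+1}(p_r)=-\gamma-2\gamma^2,\qquad\ell_r(p_{r+1})>0,\qquad H_r(p_{r+1})=2\gamma^2-\frac{\gamma^2}{1+z_r}>0.$$
So the pairs $(H_r,\ell_r)$ can be added in order, each deleting its predecessor. □

### 5.2 Curvature

For Algorithm 2, curved constraints can make $\kappa$ in (3.1) of order $1/\varepsilon_k$. The next example shows that the resulting loss is real. Two curved constraints remain active while their multipliers alternate between large and small values.

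**Theorem 5.2.** *Let $n\ge4$ and $m\ge3$. There is a problem with $\mathcal K=\mathcal K^m$ and linear $f$ that satisfies Assumption A and has $\|A(t)^\top x-b(t)\|\ge1$ for all $t$ and $x$, on which Algorithm 2 with $\varepsilon_k=\gamma_k=2^{-k}$ has an execution with $N_k\ge\gamma_k^{-2}/500$ for all large even $k$.*

*Proof.* It suffices to treat $n=4$ and $m=3$, since unused variables and zero components may be appended. Let $f(x)=x_4$ and $\varphi(s):=\sqrt{1+s^2}-1$. For $t=(a,a',\beta)$, impose
$$(1+a^\top x+\beta,\ 1,\ a'^\top x)\in\mathcal K^3,$$
so that $g_t(x)=a^\top x+\beta-\varphi(a'^\top x)$. Let $T$ be the compact set of parameters of the following functions:
$$\begin{aligned}
&x_4+\zeta&&(0\le\zeta\le1),\\
&x_4-sx_3+\tfrac34s-\varphi(x_j)&&(j=1,2,\ 0\le s\le1),\\
&x_3+\alpha_1x_1+\alpha_2x_2+\beta&&(|\alpha_1|,|\alpha_2|\le11,\ 0\le\beta\le1).
\end{aligned}$$
The origin is optimal, $(0,0,1,2)$ is a Slater point, and $\min_tg_t(-\zeta e_4)=-\zeta$ for $\zeta\ge0$.

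We construct, for all small $\gamma$ and $F(x)=x_4+\frac\gamma2\|x\|^2$, an inner loop from $S(2\gamma)$ to $S(\gamma/2)$. Let $C_1,C_2$ be the functions in the second line with $s=\gamma$. All asymptotic terms refer to $\gamma\to0$ and are uniform in $r$.

*Step 1: the long sequence.* For $0\le r\le\gamma^{-2}/500$, put
$$\xi_r:=-0.9+50r\gamma^2,\qquad z_r:=\gamma\xi_r-\tfrac34\gamma+\varphi(\gamma),\qquad p_r:=(\pm\gamma,\pm\gamma,\xi_r,z_r).$$
Both signs of $p_0$ are positive. From $p_r$ to $p_{r+1}$ we change the sign of coordinate $j$, where $j=1$ for even $r$ and $j=2$ for odd $r$. Put $j':=3-j$. Both $C_1$ and $C_2$ vanish at every $p_r$.

With $Y_r:=1+\gamma z_r=1+O(\gamma^2)$, define
$$\nu_r:=\nabla F(p_r)-\gamma\nabla C_j(p_r)-(Y_r-\gamma)\nabla C_{j'}(p_r).$$
Its components are
$$(\nu_r)_j=(2+o(1))\gamma(p_r)_j,\quad(\nu_r)_{j'}=(1+o(1))(p_r)_{j'},\quad(\nu_r)_3=\gamma\lambda_r,\quad(\nu_r)_4=0,$$
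where $\lambda_r:=\xi_r+Y_r$ lies within $O(\gamma^2)$ of $[0.1,0.2]$. Thus
$$\ell_r(x):=\nu_r^\top(x-p_r)/(\gamma\lambda_r)$$
is a function of the third type, with $\beta=-\xi_r+O(\gamma)$.

By construction, $p_r$ solves the subproblem with constraints $C_1,C_2,\ell_r$. The three gradients are independent and the multipliers are positive. Furthermore,
$$\ell_r(p_{r+1})=50\gamma^2-\frac{(4+o(1))\gamma^2}{\lambda_r}>0,\qquad\ell_{r+1}(p_r)=-50\gamma^2-\frac{(2+o(1))\gamma}{\lambda_{r+1}}<-\gamma.$$
Hence adding $\ell_{r+1}$ at $p_r$ leads to $p_{r+1}$ and deletes exactly $\ell_r$.

*Step 2: reaching $p_0$.* At $S(2\gamma)$ add $C_1$, whose value is $-\frac54\gamma$. The minimizer under $C_1$ alone is
$$\bar w=(0,0,-1-\gamma z,z),\qquad z=-\frac{7\gamma}{4(1+\gamma^2)}.$$
Since $z>-2\gamma$, this is the next iterate and the old constraint is deleted.

Next add $\ell_0$, whose value at $\bar w$ is $-0.1+o(1)$. Let $w$ be the new iterate. We have $-2\gamma\le F(\bar w)\le F(w)\le F(0)=0$. By (2.1) with $x=0$, we get $\|w\|\le2$, and hence $w_4=O(\gamma)$.

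The fourth KKT equation shows that $C_1$ has multiplier $y=1+\gamma w_4>0$. The multiplier of $\ell_0$ is positive because $w\ne\bar w$. Both constraints are therefore active and retained, and $C_1(w)=0$ gives $w_1\to0$.

The coefficients of $\ell_0$ satisfy $(\alpha_1,\alpha_2,\beta)\to(0,10,0.9)$. The second and third KKT equations give $w_2=\alpha_2(w_3+y)$. With $\ell_0(w)=0$, this yields $w_2\to1/101$. Thus $C_2(w)=\varphi(w_1)-\varphi(w_2)<-\gamma$, and adding $C_2$ leads to $p_0$.

*Step 3: finishing.* At the last point $p_r$ we have $z_r\le-1.55\gamma+O(\gamma^2)$, so $x_4+\gamma/2$ may be added. The functions $C_1,C_2,\ell_r$ are positive at $-\frac\gamma2e_4$. This exchange therefore leads to $S(\gamma/2)$.

Now choose a large even $k_0$ and start from the constraint $x_4+2\gamma_{k_0}\ge0$. No exchange occurs before iteration $k_0$. As in Theorem 4.2 (ii), the inner loop above can be used for $k=k_0,k_0+2,\dots$. □

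## 6 Concluding remarks

Under Assumptions A and B, the worst-case exponent for a cold start of Algorithm 1 is exactly $2-2^{1-n}$. For Algorithm 2 under Assumption A, with a nonzero linear objective function and $\varepsilon_k=\gamma_k=2^{-k}$, it is exactly $2-2^{2-n}$ for scalar constraints. It is exactly 2 for $\mathcal K^m$ with $m\ge3$ and $n\ge4$. In this last setting, Remark 3.5 shows that exchanging supporting half-spaces has a strictly smaller worst-case exponent than exchanging the cone constraints themselves.

Our lower bounds use the freedom in step (a), and we make no claim of sharpness for a particular selection rule. The index set in (4.1) has dimension $n$. We have not determined the exponents for smooth data on an interval, or the exponent of Algorithm 2 for curved constraints without corners when $n=2,3$.
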